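# FULLY-SUPPORTED CONVEX PROGRAMS: RIGIDITY UNDER SMOOTHNESS AND CONNECTEDNESS, AND THE RANGE OF EXACT FEASIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an uncertain convex program in $d$ variables is solved on $N$ random constraints, the probability that the violation exceeds $\epsilon$ is bounded by a binomial tail, with equality for fully-supported problems. We ask which problems are fully-supported, and whether other problems attain the bound. We consider strictly feasible problems whose solutions are generically unique once $d-1$ constraints are drawn, and in which each point has probability zero of lying on a constraint boundary. Suppose that $d\ge3$, the constraints are differentiable, and every nonempty open set of uncertainty values contains a path of positive probability. We prove that the fully-supported problems are then exactly the *interpolation problems*: almost every constraint attains one and the same minimal cost on a face of codimension two, and $d-1$ such faces almost surely meet in the domain. In this class, strict convexity rules out full support, and an unconstrained min-max problem with analytic loss is fully-supported only if it is a linear regression. The classification fails on a Cantor set in every dimension $d\ge 3$, and it fails for $d=3$ without differentiability. We also show, without smoothness or connectedness, that each problem has a threshold below which the bound is an equality for all $N\ge d$ and above which it is strict. The threshold can be positive without full support.

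**Key words.** uncertain optimization, scenario approach, fully-supported problems, Chebyshev approximation, covering dimension

**AMS subject classifications.** 90C25, 90C15, 90C34, 41A50, 54F45

## 1. Introduction.

An uncertain convex program has the form

$$
\text{UP}:\ \min_{x\in\mathcal X\subseteq\mathbb R^d}c^Tx\qquad\text{subject to: } x\in\mathcal X_\delta,\quad\delta\in\Delta, \tag{1}
$$

with $\mathcal X$ and $\mathcal X_\delta$ closed and convex. When $\Delta$ carries a probability $\mathbb P$, one can draw $\delta^{(1)},\dots,\delta^{(N)}$ independently and retain only the corresponding constraints [5]. We call the resulting program $\mathrm P_N$ and its solution $x_N^*$. The quality of $x_N^*$ is measured as follows.

**DEFINITION 1** (violation probability). *For a point $x$, set $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$.*

Write $B_{n,r}(p)=\sum_{i=0}^{r-1}\binom ni p^i(1-p)^{n-i}$, with $B_{n,0}=0$. Campi and Garatti [6] proved that

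$$
\mathbb P^N\{V(x_N^*)>\epsilon\}\le B_{N,d}(\epsilon). \tag{2}
$$

They also proved that equality holds for *fully-supported* problems, those in which exactly $d$ of the drawn constraints matter, with probability 1. Their paper has two examples, both with $d=3$. The narrowest strip containing $N$ random points of the plane gives a fully-supported problem. The smallest disk containing them does not, and for the disk (2) is claimed only as a bound.

These examples raise two questions. What is special about the strip, and what other fully-supported problems are there? And is (2) really loose for the disk?

Later work has mostly taken the number of support constraints as given, or as observed, and has deduced properties of $V(x_N^*)$ from it. In [2], $d$ is replaced by Helly's dimension, and in [7, 9] the bound is adapted to the observed number of support constraints. Recently, Calafiore expressed the law of the violation through the laws of this number at all sample sizes [3], and found the sharp worst case at an observed complexity [4]. On the side of examples, minimax linear regression is known to have the exact law [10]. For certain rotationally symmetric distributions, the probability that the disk has three support points tends to 1 [12]. In discrete geometry, related counts of solutions by their number of violated constraints appear in [8, 11, 18]. To our knowledge, neither a classification of fully-supported problems nor the equality case of (2) at a given $\epsilon$ is available.

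This paper answers both questions for strictly feasible problems with generically unique solutions and no ties (Assumption 1).

The main result is a rigidity theorem. For $d\ge3$, differentiable constraints, and uncertainty that is locally connected in a weak sense (Assumption 2), every fully-supported problem works as the strip does: its first $d-1$ constraints act as linear equations, and all of them are met at one fixed cost. For a min-max problem over the whole space with an analytic loss $f(z,\delta)$, this forces

$$
f(z,\delta)=t_0+\psi_\delta(a_\delta^Tz-b_\delta). \tag{3}
$$

Thus the regression problems of [10], with a general convex loss of the residual, exhaust this class. The obstruction is topological, in the spirit of Mairhuber's theorem on Haar systems [15]. It disappears on a Cantor set, where we construct strongly convex $C^\infty$ problems that are fully-supported.

Equality in (2) is much less demanding than full support. It holds for $\epsilon$ below, and fails for $\epsilon$ above, the threshold

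$$
\epsilon^*=\operatorname{ess\,inf}V(x^*_{d-1}), \tag{4}
$$

while full support means $\epsilon^*=1$. In particular, the confidence computed in [6] for the disk is exact when the points are uniform in an equilateral triangle.

## 2. Main results.

Throughout, $d\ge2$, $c\ne0$, and $\Delta$ is a separable metric space. The probability $\mathbb P$ is Borel and charges every nonempty open set, which amounts to replacing $\Delta$ by the support of $\mathbb P$. The constraints are

$$
\mathcal X_\delta=\{x\in\mathbb R^d: g(x,\delta)\le0\},
$$

where $g:\mathbb R^d\times\Delta\to\mathbb R$ is continuous, and convex in $x$. A constraint is *active* at $x$ if $g(x,\delta)=0$. As in [6], the events we consider are taken to be measurable.

*Assumption 1.*

(a) For all $\delta^{(1)},\dots,\delta^{(m)}$, some $x\in\mathcal X$ has $g(x,\delta^{(i)})<0$ for every $i$.

(b) For $m\ge d$, $\mathrm P_m$ has a unique solution with probability 1. For $m=d-1$, it has a unique solution on an open set $\mathcal O\subseteq\Delta^{d-1}$ of probability 1.

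(c) For every $x\in\mathbb R^d$, $\mathbb P\{g(x,\delta)=0\}=0$.

Nothing is required of the solutions of programs with fewer than $d-1$ constraints. Condition (c) is the usual way of excluding degeneracy; see [9].

**DEFINITION 2** (fully-supported problem [5, 6]). *A constraint of $\mathrm P_m$ is a support constraint if deleting it changes the solution. UP is fully-supported if, for every $m\ge d$, $\mathrm P_m$ has $d$ support constraints with probability 1.*

We use one known fact about support constraints [5, 14].

**PROPOSITION 1.** *If $\mathrm P_m$ and the programs obtained from it by deleting one constraint have unique solutions, then $\mathrm P_m$ has at most $d$ support constraints.*

We call the number $\epsilon^*$ in (4) the *exactness threshold* of UP. The first theorem computes the slack in (2).

**THEOREM 1.** *Let Assumption 1 hold, and let $N\ge d$ and $0<\epsilon<1$. Write $V_N=V(x_N^*)$, and let $s_N$ be the number of support constraints of $\mathrm P_N$. Then*

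$$
B_{N,d}(\epsilon)-\mathbb P^N\{V_N>\epsilon\}
=\mathbb E\left[\mathbb I_{\{V_N\le\epsilon\}}\,B_{N-s_N,\,d-s_N}\!\left(\frac{\epsilon-V_N}{1-V_N}\right)\right]. \tag{5}
$$

*Equality holds in (2) if and only if $\mathbb P^{d-1}\{V(x^*_{d-1})\le\epsilon\}=0$. In particular, it holds for all $N\ge d$ when $\epsilon<\epsilon^*$, and for no $N\ge d$ when $\epsilon>\epsilon^*$. UP is fully-supported if and only if $\epsilon^*=1$.*

**COROLLARY 1.** *Under Assumption 1, suppose that $\Delta$ is compact and $\mathcal O=\Delta^{d-1}$. Then $\epsilon^*>0$ if and only if no solution of a program with $d-1$ constraints is feasible for UP. This property persists under all sufficiently small uniform perturbations of $g$ that preserve the hypotheses.*

The classification needs a second assumption.

*Assumption 2.*

(a) For every $\delta$, $g(\cdot,\delta)$ is differentiable.

(b) Every nonempty open subset of $\Delta$ contains the image of a continuous path $\gamma:[0,1]\to\Delta$ with $\mathbb P\{\gamma([0,1])\}>0$.

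Space-filling paths are allowed. Hence (b) holds whenever $\mathbb P$ has a density that is positive on an open subset of $\mathbb R^q$ and zero elsewhere. No differentiability in $\delta$ is required.

Let $M_\delta$ be the set of minimizers of $c^Tx$ over $\mathcal X_\delta$.

**DEFINITION 3** (interpolation problem). *UP is an interpolation problem if there is a $t_0\in\mathbb R$ such that*

(i) *for almost every $\delta$, the minimum of $c^Tx$ over $\mathcal X_\delta$ is $t_0$, and $M_\delta$ has dimension $d-2$;*

(ii) *with probability 1, $\mathcal X\cap M_{\delta^{(1)}}\cap\dots\cap M_{\delta^{(d-1)}}\neq\emptyset$.*

By (i), $M_\delta$ is a piece of a hyperplane within the level set $\{c^Tx=t_0\}$. By (ii), solving $\mathrm P_{d-1}$ amounts to solving $d-1$ linear equations in that level set.

**THEOREM 2.** *Let $d\ge3$, and let Assumptions 1 and 2 hold. Then UP is fully-supported if and only if it is an interpolation problem. In that case the solution set of $\mathrm P_1$ has dimension $d-2$ with probability 1.*

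**COROLLARY 2.** *In Theorem 2, suppose that $\mathcal X=\mathbb R^d$ and every $g(\cdot,\delta)$ is real analytic. Take linear coordinates $x=(z,t)$ with $c^Tx=t$. Then UP is fully-supported if and only if there is a $t_0$ such that, for almost every $\delta$,*

$$
\mathcal X_\delta=\{(z,t):\ (a_\delta^Tz-b_\delta,\ t-t_0)\in K_\delta\}, \tag{6}
$$

*where $a_\delta\ne0$ and $K_\delta$ is a closed convex subset of $\mathbb R\times[0,\infty)$ whose intersection with $\mathbb R\times\{0\}$ is the origin. If $g=f(z,\delta)-t$, this says that (3) holds with $\psi_\delta$ convex, zero at $0$, and positive elsewhere.*

The last theorem shows that Assumption 2(b) cannot be replaced by the existence of a density, however smooth the constraints are.

**THEOREM 3.** *For every $d\ge3$ there are a Cantor set $\Delta\subset[0,1]$ of positive length and a function $f\in C^\infty(\mathbb R^{d-1}\times\mathbb R)$, with $I\preceq\nabla_z^2f\preceq3I$, for which the following holds. With $\mathbb P$ the normalized Lebesgue measure on $\Delta$, the problem*

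$$
\min_{z,t}\ t\qquad\text{subject to: } f(z,\delta)\le t,\quad\delta\in\Delta,
$$

*satisfies Assumptions 1 and 2(a) and is fully-supported, but is not an interpolation problem.*

The proofs are in section 3.

### 2.1. Discussion.

1\. Under the hypotheses of Theorem 2, a problem is not fully-supported if its constraints are strictly convex, or are half-spaces, or if $\mathrm P_1$ has a unique solution. In particular, no fully-supported problem in this class satisfies the basic hypothesis of [6] that every $\mathrm P_m$ has a unique solution. The tie-breaking extension in section 2.1 of [6] is therefore needed for all of them.

2\. The strip is the case $f(z,\delta)=(y-z_1u-z_2)^2$, $\delta=(u,y)$, of (3). Squaring the residual makes the constraint analytic and does not change the optimal strip. The faces $M_\delta$ express that a strip of width zero passes through the point $\delta$. Adding a ridge term $\lambda\|z\|^2$ destroys full support for every $\lambda>0$, provided the assumptions of Theorem 2 hold. By contrast, the property $\epsilon^*>0$ is stable in the setting of Corollary 1.

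3\. For the disk, take $f(z,\delta)=\|z-\delta\|^2$, with $\mathbb P$ absolutely continuous and $\Delta\subset\mathbb R^2$ compact. The solution of $\mathrm P_2$ is the disk having the two points as ends of a diameter. By Corollary 1, $\epsilon^*>0$ exactly when no such disk covers $\Delta$.

For example, let $\mathbb P$ be uniform on an equilateral triangle of side 1. Write the barycentric coordinates of two points as $\mu\pm w$, labeled so that $\mu_1\le\mu_2\le\mu_3$. Then $|w_i|\le\mu_i$ and $\sum_iw_i=0$, so the radius $\rho$ of their disk satisfies

$$
\rho^2=\tfrac12\sum_iw_i^2\le\max_iw_i^2\le(1-2\mu_1)^2 .
$$

Also $\rho\le\frac12$. On the disk, the first barycentric coordinate is therefore at most

$$
\mu_1+\tfrac2{\sqrt3}\min\{\tfrac12,\,1-2\mu_1\}\le\tfrac14+\tfrac1{\sqrt3}.
$$

A corner of the triangle is always missed, and

$$
\epsilon^*\ge\left(\tfrac34-\tfrac1{\sqrt3}\right)^2>0.029 .
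$$

For the values $N=1650$ and $\epsilon=0.01$ used in [6], the confidence is thus exactly $1-B_{1650,3}(0.01)$, the same as for the strip.

4\. Assumption 2(a) cannot be dropped. Let $d=3$, let $\delta$ be uniform on $[0,\pi/2]$, and set

$$
u_\delta=(\cos\delta,\sin\delta)^T,\qquad f(z,\delta)=\|z\|^2+(4+\delta)\,|u_\delta^Tz-1| .
$$

Assumptions 1(a), 1(b), and 2(b) are clear. For each $z$, the analytic function $\delta\mapsto(4+\delta)(u_\delta^Tz-1)$ is nonconstant, which gives 1(c).

Take two parameters at distance $2\theta>0$, with vectors $u_1,u_2$, and let $\bar z$ solve $u_1^T\bar z=u_2^T\bar z=1$. Then $\frac12(u_1+u_2)=\bar z\cos^2\theta$ and $\cos^2\theta\ge\frac12$. For every $z$,

$$
4\max_i|u_i^Tz-1|\ \ge\ 4\cos^2\theta\,|\bar z^T(\bar z-z)|\ \ge\ 2\bar z^T(\bar z-z)\ \ge\ \|\bar z\|^2-\|z\|^2 .
$$

So $\mathrm P_2$ has the solution $(\bar z,\|\bar z\|^2)$. This point violates every other constraint, because a line meets the unit circle at most twice. Hence $\epsilon^*=1$, although each $M_\delta$ is a single point.

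We do not know whether nonsmooth examples of this kind exist for $d\ge4$. Problems in which $\mathrm P_{d-1}$ is unbounded are also outside the scope of our results.

## 3. Proofs.

We begin with a standard continuity property, used in all three parts.

**LEMMA 1.** *Let $g_{n,i}\to g_i$, $i=1,\dots,m$, be convex functions on $\mathbb R^d$ converging uniformly on compact sets. Suppose that the program of minimizing $c^Tx$ over $\mathcal X$ subject to $g_i\le0$ is strictly feasible and has a unique solution $y$. If $y_n$ solves the program with constraints $g_{n,i}\le0$, then $y_n\to y$.*

*Proof.* Strictly feasible points of the limit program accumulate at $y$, and each is feasible for the $n$th program when $n$ is large. So, for large $n$, there are points $x_n\to y$ with $x_n$ feasible for the $n$th program.

Suppose that $\|y_n-x_n\|\ge\rho>0$ along a subsequence. The point of the segment $[x_n,y_n]$ at distance $\rho$ from $x_n$ is feasible for the $n$th program and costs at most $c^Tx_n$. Any cluster point of these points solves the limit program and lies at distance $\rho$ from $y$. This contradicts uniqueness. ∎

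For $T=(\delta^{(1)},\dots,\delta^{(d-1)})\in\mathcal O$, write $x^*(T)$ for the solution of $\mathrm P_{d-1}$. By Lemma 1, $x^*$ is continuous on $\mathcal O$. By Assumption 1(c) and dominated convergence, $V$ is continuous. Since nonempty open sets have positive probability,

$$
\epsilon^*=\inf_{T\in\mathcal O}V(x^*(T)). \tag{7}
$$

### PART 1: THE RANGE OF EXACT FEASIBILITY.

The identities in Step 1 extend those of [6] and appear in [7], where (2) is recovered from them by duality. What is added here is the evaluation of the slack.

*Step 1 (moment identities).* Deleting inactive constraints from a program with a unique solution leaves that point as the unique solution. Otherwise, a short move toward a competitor would contradict uniqueness in the original program. So support constraints are active.

Conversely, let $m\ge d$. The solution computed without $\delta^{(i)}$ is independent of $\delta^{(i)}$. By Assumption 1(c), a constraint that is not of support is therefore almost surely inactive. Thus, for $m\ge d$, active and support constraints almost surely coincide. We let $s_m$ count the active constraints, also for $m=d-1$. Proposition 1 gives $s_m\le d$ almost surely.

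Call a $k$-tuple *tight* if its program has a unique solution and all $k$ constraints are active there. For $0\le k\le d$, define a finite measure on $[0,1]$ by

$$
F_k(A)=\mathbb P^k\{\text{the tuple is tight and }V(x_k^*)\in A\}.
$$

The program $\mathrm P_m$ has a unique solution with active set $\mathcal I$ if and only if the subtuple indexed by $\mathcal I$ is tight and its solution satisfies the other constraints strictly. Hence, for $m\ge d-1$ and $k\le\min\{m,d\}$,

$$
\mathbb P^m\{s_m=k,\ V(x_m^*)\in A\}=\binom mk\int_A(1-\alpha)^{m-k}F_k(\mathrm d\alpha). \tag{8}
$$

Take $A=[0,1]$ and sum over $k$. This gives

$$
\sum_{k=0}^d\frac1{k!}\int_{[0,1]}p^{(k)}(1-\alpha)\,F_k(\mathrm d\alpha)=p(1) \tag{9}
$$

for $p(t)=t^m$ with $m\ge d$. By linearity, (9) holds for every polynomial divisible by $t^d$.

*Step 2 (the slack).* Set $q=1-\epsilon$ and

$$
\xi(t)=\sum_{i=d}^N\binom Ni\,(t-q)_+^{\,i}\,q^{N-i}.
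$$

This function is the $d$-fold integral from $0$ of a bounded function $\xi^{(d)}$ with one jump, at $q$, where we take the right limit as its value.

Choose polynomials that are uniformly bounded on $[0,1]$ and converge to $\xi^{(d)}$ at every point of $[0,1]$. Their $d$-fold integrals from $0$ satisfy (9). By dominated convergence, so does $\xi$.

For $0\le k\le d$, $\xi^{(k)}$ vanishes on $[0,q)$, while for $t\ge q$,

$$
\frac{\xi^{(k)}(t)}{k!}=\binom Nk\sum_{j=d-k}^{N-k}\binom{N-k}j(t-q)^jq^{N-k-j}
=\binom Nk t^{N-k}\left[1-B_{N-k,d-k}\!\left(\frac{t-q}t\right)\right].
$$

Therefore

$$
\begin{aligned}
1-B_{N,d}(\epsilon)&=\xi(1)\\
&=[\text{using (9)}]\\
&=\sum_{k=0}^d\binom Nk\int_{[0,\epsilon]}(1-\alpha)^{N-k}\left[1-B_{N-k,d-k}\!\left(\frac{\epsilon-\alpha}{1-\alpha}\right)\right]F_k(\mathrm d\alpha)\\
&=[\text{using (8)}]\\
&=\mathbb P^N\{V_N\le\epsilon\}-\mathbb E\left[\mathbb I_{\{V_N\le\epsilon\}}B_{N-s_N,d-s_N}\!\left(\frac{\epsilon-V_N}{1-V_N}\right)\right].
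\end{aligned}
$$

This is (5).

*Step 3 (equality cases).* The integrand in (5) is positive exactly when $V_N\le\epsilon$ and $s_N<d$. By (8), this event has probability zero if and only if $F_k([0,\epsilon])=0$ for all $k<d$. By (8) with $m=d-1$, the latter condition is equivalent to $\mathbb P^{d-1}\{V(x^*_{d-1})\le\epsilon\}=0$.

Likewise, (8) shows that UP is fully-supported if and only if $F_k([0,1))=0$ for all $k<d$. This is equivalent to $V(x_{d-1}^*)=1$ almost surely. Theorem 1 is proved.

For Corollary 1, the infimum in (7) is attained by compactness. The set of constraints violated by a point is open, so $V(x)=0$ if and only if $x$ satisfies all constraints. This gives the criterion.

If the property did not persist, there would be perturbations $g_n\to g$ and tuples $T_n\to T$ whose solutions are feasible for the perturbed UP. By Lemma 1 these solutions converge to $x^*(T)$, which would then be feasible for UP. ∎

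### PART 2: RIGIDITY.

Suppose first that UP is an interpolation problem. Then $x^*_{d-1}$ almost surely has cost $t_0$. For almost every $\delta$, no point of cost $t_0$ has $g(x,\delta)<0$, since the cost could otherwise be lowered within $\mathcal X_\delta$. Together with Assumption 1(c), this gives $V(x^*_{d-1})=1$ almost surely. By Theorem 1, UP is fully-supported.

The converse rests on a comparison of dimensions. Let $\mathcal H^j$ denote $j$-dimensional Hausdorff measure, and set

$$
\mathcal W=\{x\in\mathcal X:\ g(x,\delta)\ge0\ \text{ for all }\delta\in\Delta\}.
$$

Full support forces the solutions of $\mathrm P_{d-1}$ into $\mathcal W$. The proof then has four steps.

Step 1. These solutions fill a set of positive $\mathcal H^{d-1}$ measure.

Step 2. The points of $\mathcal W$ with two independent active normals form an $\mathcal H^{d-1}$-null set.

Step 3. Consequently, each solution of $\mathrm P_{d-1}$ minimizes the cost over each of its constraints separately.

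Step 4. The minimal cost is constant, and the faces have dimension $d-2$.

*Step 1 (there are many solutions).* We use two classical results from [13, Chapters IV, V, and VII].

- *Szpilrajn's theorem, in covering form.* If $Y$ is a compact metric space with $\mathcal H^j(Y)=0$, then $Y$ has finite open covers by sets of arbitrarily small diameter in which each point belongs to at most $j$ sets.
- *Lebesgue's covering theorem.* If each point of $[0,1]^j$ belongs to at most $j$ members of a finite open cover, then some member meets two opposite faces of the cube.

**LEMMA 2.** *Let $j\ge1$, and let $U_1,\dots,U_j\subseteq\Delta$ be nonempty open sets. Suppose that $\varphi:U_1\times\dots\times U_j\to\mathbb R^d$ is continuous and that $g(\varphi(\delta_1,\dots,\delta_j),\delta_i)=0$ for all arguments and all $i$. Then the image of $\varphi$ is not $\mathcal H^j$-null.*

*Proof.* By Assumption 2(b), choose in each $U_i$ a path $\gamma_i$ whose image has positive probability. Set

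$$
\Phi(\tau)=\varphi(\gamma_1(\tau_1),\dots,\gamma_j(\tau_j)),\qquad\tau\in[0,1]^j .
$$

Suppose that the compact set $Y=\Phi([0,1]^j)$ is $\mathcal H^j$-null.

Fix $\eta>0$. Take a finite open cover of $Y$ by sets of diameter less than $\eta$, with each point in at most $j$ sets. The connected components of their preimages under $\Phi$ are open and cover the cube, and each point lies in at most $j$ of them. Pass to a finite subcover. By Lebesgue's theorem, one component $C$ meets both faces $\tau_i=0$ and $\tau_i=1$ for some $i$. Since $C$ is connected, its $i$th projection is all of $[0,1]$.

Choose $y_\eta\in\Phi(C)$. Then, for every $\sigma\in[0,1]$, the function $g(\cdot,\gamma_i(\sigma))$ has a zero within distance $\eta$ of $y_\eta$.

Let $\eta\to0$ along a sequence for which $i$ is constant and $y_\eta\to y$. We obtain $g(y,\gamma_i(\sigma))=0$ for every $\sigma$. This contradicts Assumption 1(c). ∎

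*Step 2 (there are few corners).* For $y\in\mathcal W$, let $L(y)$ be the linear span of the normal cone $N_{\mathcal X}(y)$ and of the gradients $\nabla_xg(y,\delta)$ of all constraints active at $y$. Set

$$
\Sigma=\{y\in\mathcal W:\ \dim L(y)\ge2\}.
$$

The next lemma uses the cone argument familiar from the study of singular points of convex functions; see [1].

**LEMMA 3.** $\mathcal H^{d-1}(\Sigma)=0$.

*Proof.* Let $y\in\Sigma$. There are linearly independent vectors $n_1,n_2$, each of which is an active gradient or an element of $-N_{\mathcal X}(y)$. The definition of $\mathcal W$ gives

$$
n_i^T(x-y)\ge-o(\|x-y\|)\qquad\text{as }x\to y,\ x\in\mathcal W .
$$

For a pair $p=(p_1,p_2)$ of independent vectors, let $\sigma_p>0$ be the smaller singular value of the matrix with rows $p_1^T,p_2^T$. Choose $p$ rational, with $\|p_i-n_i\|<\sigma_p/4$. Then, for some positive integer $r$, $y$ belongs to

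$$
\Sigma_{p,r}=\Big\{y\in\mathcal W:\ p_i^T(x-y)\ge-\tfrac{\sigma_p}2\|x-y\|\ \text{ for } i=1,2 \text{ and all }x\in\mathcal W\text{ with }\|x-y\|<\tfrac1r\Big\}.
$$

Countably many such sets cover $\Sigma$.

Take $x,y\in\Sigma_{p,r}$ at distance less than $1/r$, and set $w=x-y$. The defining inequalities, applied at both points, give $|p_i^Tw|\le\sigma_p\|w\|/2$ for $i=1,2$. If $\pi$ is the orthogonal projection onto $\{p_1,p_2\}^\perp$, then

$$
\sigma_p\|w-\pi w\|\le\big((p_1^Tw)^2+(p_2^Tw)^2\big)^{1/2}\le\sigma_p\|w\|/\sqrt2 .
$$

Hence $\|\pi w\|\ge\|w\|/\sqrt2$. Every subset of $\Sigma_{p,r}$ of diameter less than $1/r$ is therefore a Lipschitz image of a subset of $\mathbb R^{d-2}$, and is $\mathcal H^{d-1}$-null. Countably many such subsets cover $\Sigma_{p,r}$. ∎

*Step 3 (each constraint is at its own minimum).* Now let UP be fully-supported. By Theorem 1 and (7), $V(x^*(T))=1$ for every $T\in\mathcal O$. The open set $\{\delta:g(x^*(T),\delta)<0\}$ has probability zero, so it is empty. Thus $x^*(T)\in\mathcal W$. Since $x^*(T)$ satisfies the constraints in $T$, all of them are active there.

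Apply Lemma 2 with $j=d-1$ to any product of nonempty open sets contained in $\mathcal O$. In view of Lemma 3, that product contains a tuple with $x^*(T)\notin\Sigma$. Such tuples are therefore dense in $\mathcal O$.

Fix one of them, and write $y=x^*(T)$ and $n_i=\nabla_xg(y,\delta^{(i)})$. By Assumption 1(a), the Karush–Kuhn–Tucker conditions hold [16, section 28]:

$$
-c=\sum_{i=1}^{d-1}\lambda_in_i+\nu,\qquad\lambda_i\ge0,\quad\nu\in N_{\mathcal X}(y).
$$

So $c\in L(y)$. As $\dim L(y)\le1$, we have $n_i=\kappa_ic$ for some scalars $\kappa_i$.

Let $x^\circ$ be strictly feasible for $T$. Convexity gives $n_i^T(x^\circ-y)<0$, and optimality gives $c^T(x^\circ-y)\ge0$. Hence $\kappa_i<0$. Every $x\in\mathcal X_{\delta^{(i)}}$ satisfies $n_i^T(x-y)\le0$, and therefore $c^Tx\ge c^Ty$. We have shown that

$$
x^*(T)\in M_{\delta^{(i)}},\qquad i=1,\dots,d-1, \tag{10}
$$

for a dense set of tuples.

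In fact, (10) holds on all of $\mathcal O$. If it fails at $T$, some $x\in\mathcal X_{\delta^{(i)}}$ has $c^Tx<c^Tx^*(T)$. Moving $x$ slightly toward a strictly feasible point, we may assume that $g(x,\delta^{(i)})<0$. Both strict inequalities persist in a neighborhood of $T$, contradicting density.

*Step 4 (the common level and the faces).* Let $\ell(\delta)=\inf\{c^Tx:x\in\mathcal X_\delta\}$. Because $d-1\ge2$, (10) gives

$$
\ell(\delta^{(1)})=\ell(\delta^{(2)})=c^Tx^*(T)\qquad\text{almost surely.}
$$

Two independent copies of a random variable agree almost surely only if it is constant. So $\ell(\delta)=t_0$ almost surely, for a finite $t_0$. Condition (ii) of Definition 3 also follows from (10).

It remains to find the dimension of $M_\delta$. For almost every $\delta$, this convex set lies in the hyperplane $H=\{c^Tx=t_0\}$, and $g(\cdot,\delta)$ vanishes on it. Fix a countable dense subset of $H$. If $M_\delta$ has dimension $d-1$, it contains a point of that subset. By Assumption 1(c), this happens with probability zero.

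For the lower bound, note that for almost every $\delta$ the section $\{T':(\delta,T')\in\mathcal O\}$ is a nonempty open subset of $\Delta^{d-2}$. By (10), the map $T'\mapsto x^*(\delta,T')$ takes its values in $\mathcal X\cap M_\delta$. Lemma 2, with $j=d-2$, shows that this convex set is not $\mathcal H^{d-2}$-null.

Thus $M_\delta$ and $\mathcal X\cap M_\delta$ both have dimension $d-2$ almost surely. The second set is the solution set of $\mathrm P_1$. Theorem 2 is proved. ∎

*Proof of Corollary 2.* Let UP be fully-supported. For almost every $\delta$, the affine hull of $M_\delta$ has the form $\{t=t_0,\ a_\delta^Tz=b_\delta\}$. The analytic function $g(\cdot,\delta)$ vanishes on a relatively open subset of this affine space, and hence on all of it. So $M_\delta$ is the whole affine space.

A closed convex set containing an affine space is invariant under translations parallel to that space. This gives (6). If $\mathcal X_\delta$ is the epigraph of $f(\cdot,\delta)$, then $K_\delta$ is the epigraph of a function $\psi_\delta$, which gives (3).

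Conversely, (6) implies condition (i) of Definition 3. The vectors $a_{\delta^{(1)}},\dots,a_{\delta^{(d-1)}}$ are almost surely linearly independent. Otherwise, $\mathrm P_{d-1}$ would be invariant under a nonzero translation of $z$, contrary to Assumption 1(b). The $d-1$ linear equations therefore have a common solution, which is condition (ii). ∎

### PART 3: FULLY-SUPPORTED PROBLEMS ON A CANTOR SET.

Set $n=d-1$. We build finite families of constraints by repeatedly splitting one member into two, and then pass to a limit. The procedure is reminiscent of the sewing construction for neighborly polytopes [17].

Let $\mathcal F$ be a finite indexed family of smooth, strongly convex functions on $\mathbb R^n$. For a nonempty $S\subseteq\mathcal F$, let $z_S$ and $v_S$ be the minimizer and the minimum of $\max_{\phi\in S}\phi$. Consider two properties.

- (N) If $1\le|S|\le n$ and $\phi\in\mathcal F\setminus S$, then $\phi(z_S)>v_S$.
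- (G$_R$) No $n+2$ members of $\mathcal F$ take a common value at a point with $\|z\|\le R$.

Both properties persist under sufficiently small uniform perturbations within the smooth, strongly convex functions. For (N) this follows from Lemma 1, and for (G$_R$) from compactness.

*Step 1 (splitting).* Suppose that $\mathcal F$ satisfies (N), and fix $\phi_0\in\mathcal F$. We find $h\in C_c^\infty(\mathbb R^n)$ such that replacing $\phi_0$ by the two functions $\phi^\pm=\phi_0\pm\eta h$ preserves (N) for all small $\eta>0$.

Let $\mathcal S$ be the collection of subfamilies $S$ with $\phi_0\in S$ and $|S|\le n$. We record three facts about $S\in\mathcal S$.

- If $|S|\ge2$, then (N) and uniqueness of minimizers give $v_{S\setminus\{\phi\}}<v_S$ for each $\phi\in S$. Consequently, all members of $S$ take the value $v_S$ at $z_S$. The latter statement is trivial if $|S|=1$.
- The points $z_S$ are distinct. Indeed, $z_S=z_{S'}$ implies $v_S=\phi_0(z_S)=v_{S'}$, and then (N) forces $S=S'$.
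- The gradients at $z_S$ of the members of $S$ have $0$ in their convex hull. Their span $E_S$ therefore has dimension at most $n-1$.

We can thus choose $h$ so that

$$
h(z_S)=0,\qquad\nabla h(z_S)\notin E_S\qquad\text{for all }S\in\mathcal S .
$$

Consider an inequality in (N) for the new family. If it remains an instance of (N) for $\mathcal F$ when $\phi^+$ and $\phi^-$ are identified with $\phi_0$, it holds for small $\eta$ by Lemma 1. Up to exchanging signs, the only other case is

$$
\phi^-(z_Q)>v_Q,\qquad Q=(S\setminus\{\phi_0\})\cup\{\phi^+\},\quad S\in\mathcal S. \tag{11}
$$

All members of $Q$ equal $v_S$ at $z_S$, and no convex combination of their gradients there is zero. A positive weight on $\phi^+$ would put $\nabla h(z_S)$ in $E_S$. A zero weight would give $v_{S\setminus\{\phi_0\}}=v_S$. So $z_S$ is not optimal for $Q$, and $v_Q<v_S$.

At $z_Q$, every member of $S\setminus\{\phi_0\}$ is then below $v_S$, which forces $\phi_0(z_Q)\ge v_S$. Hence

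$$
\phi^-(z_Q)=2\phi_0(z_Q)-\phi^+(z_Q)\ge2v_S-v_Q>v_Q .
$$

This proves (11).

*Step 2 (removing ties).* Add a constant to each member of the family. If $n+2$ members $\phi_1,\dots,\phi_{n+2}$ then agree at some point, the differences of their constants lie in the image of the smooth map

$$
z\mapsto(\phi_i(z)-\phi_1(z))_{i=2}^{n+2}
$$

from $\mathbb R^n$ to $\mathbb R^{n+1}$. That image has measure zero. Arbitrarily small constants therefore achieve (G$_R$) for every $R$, while preserving (N).

*Step 3 (passing to the limit).* Let $\Delta$ be the Smith–Volterra–Cantor set, which has positive length in each interval of its construction. Split these intervals one at a time, generation by generation. At stage $r$, there are $r$ disjoint closed intervals covering $\Delta$.

We construct $f_r\in C^\infty(\mathbb R^n\times\mathbb R)$ so that $f_r(\cdot,\delta)$ does not depend on $\delta$ within any of these intervals. The resulting family $\mathcal F_r$ of $r$ functions will satisfy (N) and (G$_r$). Start with $f_1(z,\delta)=\|z\|^2$.

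Given $f_r$, choose $\rho_r>0$ so that (N) and (G$_r$) survive uniform perturbations of $\mathcal F_r$ of size at most $\rho_r$. Apply Steps 1 and 2 to the member whose interval is split next. Let $\chi_j\in C_c^\infty(\mathbb R)$ equal $1$ on the $j$th interval of stage $r+1$ and $0$ on the others. Let $j_+,j_-$ index the two new intervals, and set

$$
f_{r+1}(z,\delta)=f_r(z,\delta)+\eta h(z)\big(\chi_{j_+}(\delta)-\chi_{j_-}(\delta)\big)+\sum_j\kappa_j\chi_j(\delta),
$$

where the $\kappa_j$ are the constants from Step 2.

Both $\eta$ and the $\kappa_j$ can be arbitrarily small. Choose them so that the increment $f_{r+1}-f_r$ has

- supremum norm at most $2^{-r}\min_{j\le r}\rho_j$;
- all derivatives of order at most $r$ bounded by $2^{-r}$;
- $z$-Hessian of norm at most $2^{-r}$.

Then $f=\lim_r f_r$ is $C^\infty$, satisfies $I\preceq\nabla^2_zf\preceq3I$, and is uniformly within $\rho_r$ of $f_r$ for each $r$.

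Any finitely many distinct points of $\Delta$ lie in distinct intervals at all late stages. Their functions $f(\cdot,\delta)$ therefore satisfy (N), and (G$_R$) for every $R$.

It follows that at most $n+1$ constraints are active at any point, which gives Assumption 1(c). Assumptions 1(a), 1(b), and 2(a) are immediate from the epigraph form, strong convexity, and smoothness.

By (N), the solution with $n=d-1$ distinct constraints violates every other constraint. Hence $\epsilon^*=1$, and the problem is fully-supported by Theorem 1. Each $M_\delta$ is a single point and $d-2\ge1$, so it is not an interpolation problem. Theorem 3 is proved. ∎
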